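# Minimax search for extremes in a second order conditional Pareto-Weibull-type model: the tail type sets the number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter chooses $n$ covariate values in a cube, in $M$ stages, and wants to observe a response as extreme as an oracle would. The conditional distributions are of Pareto-Weibull type and satisfy a Hölder condition and a uniform second order bound. Their unknown tail type lies in a known interval with left endpoint $\tau$. For $0<\tau<1$ we find the minimax regret with its exact constant, for every $M$ and for fully sequential designs. For $\tau=0$ we find its order, and for $\tau=1$ its exponent. It follows that $M$ stages attain the sequential rate if and only if $M\ge\max\{2,1/(1-\tau)\}$. The rate is free of the dimension, and can be attained adaptively over a bounded range of second order parameters, if and only if $\tau\le1/2$.

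**Key words and phrases:** Extremes, extreme bandits, minimax regret, multistage design, tail type.

## 1 Introduction

A main reason for estimating a conditional tail is to learn which covariate values produce the most extreme responses. Gardes *et al.* (2011) joined Weibull-type and Pareto-type tails in one family, indexed by a tail type in $[0,1]$. Goegebeur *et al.* (2015) added a random covariate and estimated the local tail index when the type is known. In stress testing and simulation the covariate can be chosen, and the aim is to make the extreme event occur. We determine the cost of not knowing where to look, and how many rounds of experiments are needed. The second answer depends only on the tail type, and it changes at $1/2,2/3,3/4,\dots$

With finitely many covariate values this is the extreme bandit problem of Cicirello and Smith (2005). Carpentier and Valko (2014) and Achab *et al.* (2017) treated second order Pareto tails, and Baudry *et al.* (2022) worked under a tail dominance condition. Nishihara *et al.* (2016) showed that the oracle cannot be matched without assumptions on the tails. We know of no minimax result for a continuum of covariate values. For ordinary bandits, where means are maximised, the number of stages required is of order $\ln\ln n$ (Perchet *et al.*, 2016; Gao *et al.*, 2019; Feng *et al.*, 2022).

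From the last three papers we take stagewise elimination and the treatment of data-dependent stage sizes. The hidden bumps in our lower bounds go back to Kleinberg (2004). The function $W$ below is a modulus of continuity in the spirit of Donoho and Liu (1991). The thresholds $1-1/M$ also arise when the de Bruijn conjugate of $\exp((\ln y)^\tau)$ is computed by iteration (Bingham *et al.*, 1987, Appendix 5).

Let $x\in[0,1]^q$, with the maximum norm. Let $\overline F(\cdot;x)$ be the survival function of a positive response at $x$, and put $U(\cdot;x):=(1/\overline F(\cdot;x))^{\leftarrow}$ and $Q(u;x):=\ln U(e^u;x)$. With $D_\tau(u):=\int_1^uv^{\tau-1}dv$, the conditional Pareto-Weibull-type model reads
$$Q(u;x)=\theta(x)D_{\tau(x)}(u)+\ln\ell\big(\exp D_{\tau(x)}(u);x\big),$$
where $\ell(\cdot;x)$ is slowly varying. The tail is of Weibull type if $\tau(x)=0$ and of Pareto type if $\tau(x)=1$.

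Fix $0\le\tau\le\bar\tau\le1$, $0<\theta_-<\theta_+$, $\rho<0$, $\beta\in(0,1]$ and $B,L>0$. Let $\mathcal F$ be the class of conditional distributions satisfying the following two assumptions.

**Assumption (S)** *For every $x$, $Q(\cdot;x)$ is locally absolutely continuous on $[1,\infty)$, and there*
$$Q'(u;x)=\theta(x)u^{\tau(x)-1}e^{r(u;x)},\qquad |r(u;x)|\le B\exp\big(\rho D_{\tau(x)}(u)\big),$$
*with $\theta(x)\in[\theta_-,\theta_+]$ and $\tau(x)\in[\tau,\bar\tau]$.*

**Assumption (H)** *For all $x,x'$ and $u\ge1$, $|Q(u;x)-Q(u;x')|\le Lu^2\|x-x'\|^\beta$.*

Assumption (S) says that $z\ell'(z;x)/\ell(z;x)=O(z^\rho)$. It is a uniform version of the second order condition of Goegebeur *et al.* (2015), and (H) replaces their oscillation condition. An example is $Y=c+\exp(\theta D_\tau(E))$ with $c\ge0$ and $E$ standard exponential, for which $\rho=-\theta$. The lognormal law has type $1/2$ but does not satisfy (S). Our upper bounds only use $|r(u;x)|\le B\exp(\rho D_\tau(u))$, so they cover it with $\tau=0$, $\bar\tau=1$ and $\rho>-1$.

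A *design* chooses $X_i$ from $Y_1,\dots,Y_{i-1}$ and an independent randomisation, and then observes $Y_i\sim F(\cdot;X_i)$, for $i=1,\dots,n$. It has *$M$ stages* if there are $0=N_0\le\dots\le N_M=n$ such that $N_j$ and $X_{N_{j-1}+1},\dots,X_{N_j}$ are determined by the randomisation and the first $N_{j-1}$ responses. Independent random covariates correspond to $M=1$. We write $M=\infty$ when there is no restriction.

The target is the highest return level $y_n:=\max_xU(n;x)$, which is unknown to the experimenter. Even if $F$ is known, no design misses it with probability below $(1-1/n)^n$. The *regret* and the *minimax regret* are
$$R_n(\pi,F):=\mathbb P\Big(\max_{i\le n}Y_i\le y_n\Big)-\Big(1-\frac1n\Big)^n,\qquad R_{n,M}:=\inf_\pi\sup_{F\in\mathcal F}R_n(\pi,F),$$
where $\pi$ ranges over the $M$-stage designs. Unlike the usual comparison of expected maxima, this criterion needs no moments and is invariant under increasing transformations of the response.

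Throughout we write
$$t:=\ln n,\quad A:=2+q/\beta,\quad \varphi(u):=|\rho|D_\tau(u),\quad b(u):=Be^{-\varphi(u)},\quad \Gamma(u):=u+A\varphi(u).$$
Let $\kappa_0=3.591\ldots$ solve $\kappa_0\ln\kappa_0=1+\kappa_0$. Put $\kappa:=\kappa_0$ if $\bar\tau>\tau$, and $\kappa:=0$ if $\bar\tau=\tau$. Define
$$p_s(u):=b(s)\{1+\kappa|\rho|s^\tau\ln(u/s)\},\qquad W(s):=2\int_s^t\{b(u)+p_s(u)\}\,du .$$
Roughly, $e^{\Gamma(s)}$ trials reveal $Q(\cdot;x)$ up to level $s$ at every $x$, and $W(s)$ is the uncertainty that then remains at level $t$.

Let $\sigma_\infty$ solve $\Gamma(\sigma_\infty)=t$. For $2\le M<\infty$, let $1=s_0<s_1<\dots<s_{M-1}=:\sigma_M<\sigma_\infty$ solve
$$\Gamma(s_j)-\varphi(s_{j-1})=t-\varphi(\sigma_M),\qquad j=1,\dots,M-1. \tag{1}$$
By Lemma 1 this system has a unique solution for large $n$.

Our design uses the following local estimator at a level $s$. Take $m:=\lceil t^4e^s/b(s)^2\rceil$ responses at one point, with order statistics $Z_{1,m}\le\dots\le Z_{m,m}$. Put
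$$\widehat Q(u):=\ln Z_{m-\lfloor me^{-u}\rfloor,m},\qquad S_v:=\widehat Q(vs)-\widehat Q(vs-v),\qquad \lambda:=\kappa_0^{-1/(|\rho|s^\tau)}.$$
Let $\widehat\tau$ be the point of $[\tau,\bar\tau]$ nearest to $\ln(S_1/S_\lambda)/\ln(1/\lambda)$. For a fixed $\varepsilon>0$, set
$$\widehat\theta:=\frac{S_1}{D_{\widehat\tau}(s)-D_{\widehat\tau}(s-1)},\qquad \widetilde Q:=\widehat Q(s)+\widehat\theta\{D_{\widehat\tau}(t)-D_{\widehat\tau}(s)\},\qquad I^\pm:=\widetilde Q\pm\frac{1+\varepsilon}2W(s)\,\widehat\theta\,t^{\widehat\tau-1},$$
with arbitrary values if a spacing vanishes. Estimating the type from two thresholds and then extrapolating follows El Methni *et al.* (2012) and de Valk (2016). The above choice of $\lambda$ is what gives the exact constant.

The design $\pi_M$ works at the levels $\bar s_j$ given by $\Gamma(\bar s_j)=\Gamma(s_j)-(8A+10)\ln t$. At first the whole cube is active.

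- In stage $j\le M-1$, split the active set into dyadic cubes of the largest side $h$ with $Lt^4h^\beta\le b(\bar s_j)$. Compute $I^\pm$ at level $\bar s_j$ at each centre. A cube stays active if its $I^+$ is at least the largest $I^-$.
- In stage $M$, spend all remaining trials at the centre that had the largest $I^+$ in stage $M-1$.

The powers of $t$ are chosen for ease of proof, not for small samples.

## 2 Asymptotic properties

Limits are taken as $n\to\infty$, uniformly in $F\in\mathcal F$, in $x$ and in the design. The letters $c,C$ denote positive constants that do not depend on these. A level $s=s_n$ is *admissible* if $s\ge ct$ and $t-s\asymp D_\tau(t)$. For such a level,
$$t^\tau D_\tau(t)b(s)\ln t\to0,\qquad W(s)\to0,\qquad b(s)\le W(s)\le Ct^2b(s). \tag{2}$$
Moreover $s\sim t$ if $\tau<1$, while $\tau(x)=1$ if $\tau=1$. In both cases
$$Q'(u;x)\sim g(x):=\theta(x)t^{\tau(x)-1}\quad\text{uniformly in }u\in[s,t+1],\qquad c/t\le g(x)\le C. \tag{3}$$
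Our first result gives the minimax regret.

**Theorem 1** *Let $\mathcal F$ be defined by (S) and (H). Then $R_{n,1}\to1-1/e$, and for $2\le M\le\infty$:*

*(i) if $0<\tau<1$, then $R_{n,M}\sim W(\sigma_M)/e$;*

*(ii) if $\tau=0$, then $R_{n,M}\asymp(\ln n)^\rho\ln\ln n$;*

*(iii) if $\tau=1$, then $R_{n,M}=n^{-\nu_M+o(1)}$, where $\nu_\infty=\nu:=|\rho|/(1+A|\rho|)$ and $\nu_M:=(\nu-\nu^M)/(1-\nu^M)$.*

The constants at the endpoints $\tau=0$ and $\tau=1$ are not determined here.

**Proof:** Put $\gamma(x):=1-n\overline F(y_n;x)\in[0,1]$ and $\Omega_i:=\{Y_1,\dots,Y_i\le y_n\}$. Conditioning on the past gives
$$\mathbb P(\Omega_i)=(1-1/n)\mathbb P(\Omega_{i-1})+n^{-1}\mathbb E[\gamma(X_i)\mathbb 1_{\Omega_{i-1}}].$$
Hence, for $m\le n$,
$$\mathbb P(\Omega_m)-\Big(1-\frac1n\Big)^m=\frac1n\sum_{i=1}^m\Big(1-\frac1n\Big)^{m-i}\mathbb E[\gamma(X_i)\mathbb 1_{\Omega_{i-1}}]. \tag{4}$$
For $m=n$ this is the regret, and all the weights lie in $[1/e,1]$. If $\ln y_n=Q(t+G;x)$, then $\gamma(x)=1-e^{-G}\le\min(G,1)$. So (3) gives
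$$\gamma(x)\le(1+o(1))\{\ln y_n-Q(t;x)\}/g(x). \tag{5}$$

*Upper bound.* Let $2\le M<\infty$ and use $\pi_M$, with $\varepsilon=e^{|\rho|}$ if $\tau=1$. The levels $\bar s_j$ are admissible. At most $n$ centres are sampled. Outside an event of probability $8ne^{-ct^2}=o(W(\sigma_M))$, the conclusion of Lemma 2 therefore holds at all of them. We argue on this good event.

In stage $j$, $Q(t;\cdot)$ oscillates on each cube by at most $b(\bar s_j)/t^2$. By (2) and (3) this is negligible against $W(\bar s_j)g(x)$. Hence $I^-\le Q(t;x)\le I^+$ on the whole cube. In particular, a cube containing a maximiser of $Q(t;\cdot)$ is never discarded.

Every $x$ that remains active satisfies $\ln y_n-Q(t;x)\le2\max(I^+-I^-)\le CW(\bar s_j)$. An increment of $\Gamma$ is at least twice the corresponding increment of $\varphi$. So (2) and (5) give, for such $x$,
$$\gamma(x)\le t^4e^{-\varphi(\bar s_j)}\le t^{4A+9}e^{-\varphi(s_j)} .$$
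The last bound is trivially valid for $j=0$.

Stage $j\le M-1$ uses at most
$$C\{t^4/b(\bar s_j)\}^{q/\beta}\,t^4e^{\bar s_j}/b(\bar s_j)^2\le t^{4A}e^{\Gamma(\bar s_j)}=t^{-4A-10}e^{\Gamma(s_j)}=o(n)$$
trials. By (1), its contribution to $n^{-1}\sum_i\gamma(X_i)$ is at most
$$t^{-1}e^{\Gamma(s_j)-\varphi(s_{j-1})-t}=t^{-1}e^{-\varphi(\sigma_M)}=o(W(\sigma_M)).$$
The final point $\widehat x$ satisfies $\ln y_n\le I^+(\widehat x)$ and $Q(t;\widehat x)\ge I^-(\widehat x)$. By (5),
$$\gamma(\widehat x)\le(1+\varepsilon+o(1))W(\bar s_{M-1}).$$
These bounds and (4) show first that $\mathbb P(\Omega_{i-1})=(1-1/n)^{i-1}+o(1)$ uniformly in $i$, and then that
$$R_{n,M}\le(1+\varepsilon+o(1))W(\bar s_{M-1})/e+o(W(\sigma_M)).$$
By Lemma 1(ii) and (iii), this gives the three upper bounds for finite $M$, on letting $\varepsilon\downarrow0$ in case (i). For $M=\infty$ we use $R_{n,\infty}\le R_{n,M}$. In case (i), Lemma 1 gives $W(\sigma_M)\sim W(\sigma_\infty)$ as soon as $M\ge3$ and $M(1-\tau)>1$. In case (iii), $\nu_M\to\nu$.

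*Alternatives for the lower bound.* Fix $\varepsilon\in(0,1)$ and $\theta_0\in(\theta_-,\theta_+)$. Let $\sigma$ be an admissible level, to be chosen below. Put $f:=-p_\sigma$ on $[1,\sigma]$, $f:=b$ on $(\sigma,2t]$, and $f:=0$ on $(2t,\infty)$. By Lemma 1(iv), $|f|\le(1+o(1))b$. Define
$$Q_0(u):=u-1\quad(u\le1),\qquad Q_0'(u):=\theta_0u^{\tau-1}e^{-(1-\varepsilon)f(u)}\quad(u>1).$$
Under $\mathbb P_0$ this law is used at every $x$.

Consider an increasing family $(Q_\alpha)_{\alpha\in[0,1]}$ that starts at $Q_0$, satisfies (S), and has
$$|Q_\alpha(u)-Q_{\alpha'}(u)|\le\delta|\alpha-\alpha'|u^2\quad(u\ge1),\qquad\delta\to0 .$$
Its *bump* on an open cube with centre $x_0$ and side $h$ is $Q(u;x):=Q_{\alpha(x)}(u)$, where $\alpha(x):=(1-2\|x-x_0\|/h)_+$. The bump satisfies (H) with constant $\delta(2/h)^\beta$. Hence $(1/2,1)^q$ contains $K\asymp\delta^{-q/\beta}$ disjoint cubes $C_1,\dots,C_K$ whose bumps lie in $\mathcal F$ and satisfy (H) with constant $L/2$. Let $\mathbb P_k$ refer to the $k$th bump.

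Define the *gap* $G$ by $Q_1(t)=Q_0(t+G)$. Under $\mathbb P_k$ we have $\gamma=1-e^{-G}$ outside $C_k$. We use three families.

(a) Let $Q_\alpha:=(1+\alpha t^{-1/2})Q_0$, so that $\delta=Ct^{-1/2}$. Since $Q_0(t)\ge ct^\tau$ and $Q_0'\le Ct^{\tau-1}$ on $[t,\infty)$, we have $G\ge ct^{1/2}$.

(b) For an admissible $s$, let $Q_\alpha':=Q_0'e^{\alpha\Delta}$ with $\Delta:=\frac\varepsilon2b(s+1)\mathbb 1_{(s,s+1]}$. Then (S) holds, and $G\asymp b(s)$ by Lemma 3.

(c) Let $Q_\alpha':=Q_0'e^{\alpha\Delta}$ with $\Delta:=2(1-\varepsilon)(p_\sigma+f)$. This function is nonnegative and vanishes up to $s:=\sigma$. As $p_\sigma$ is affine in $\ln u$, the function $Q_\alpha$ has the form required in (S), with index $\theta_0+o(1)$ and
$$\tau_\alpha=\tau+2\alpha(1-\varepsilon)\kappa|\rho|\sigma^\tau b(\sigma),\qquad r=(2\alpha-1)(1-\varepsilon)f .$$
For $u\le2t$, (2) gives $0\le D_{\tau_\alpha}(u)-D_\tau(u)\le(u^{\tau_\alpha-\tau}-1)D_\tau(u)\to0$. So (S) holds for large $n$. By Lemma 3, $G\sim(1-\varepsilon)W(\sigma)$.

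For (b) and (c), Lemma 3 gives $\delta=Ct^\tau b(s)$ and bounds the Kullback-Leibler divergence of one observation. Only trials in $C_k$ contribute to the divergence between $\mathbb P_0$ and $\mathbb P_k$. By the chain rule, the laws of the randomisation and the first $m$ responses satisfy
$$\frac1K\sum_{k=1}^K\mathrm{KL}\big(\mathbb P_0^{(m)}\,\|\,\mathbb P_k^{(m)}\big)\le\frac{Cm}K\,t^{2\tau}b(s)^2e^{-s}\le Cm\,t^{A\tau}e^{-\Gamma(s)} . \tag{6}$$
Put $\zeta:=t^\tau\ln t$ and define $s(m)$ by $\Gamma(s(m))=\ln m+A\ln\zeta$. At $s=s(m)$ the bound (6) tends to $0$. By Pinsker's inequality, so does the average total variation distance.

Let $V_k(m)$ be the proportion of $i\le m$ with $X_i\notin C_k$. From (4) and $\mathbb P_k(\Omega_{i-1})\ge(1-1/n)^{i-1}$, the regret under $\mathbb P_k$ is at least each of
$$(1-e^{-G})\frac m{en}\Big(\mathbb E_kV_k(m)-\frac mn\Big)\qquad\text{and}\qquad(1-e^{-G})\Big(\frac1e-1+\mathbb E_kV_k(n)\Big). \tag{7}$$
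Note that $K^{-1}\sum_kV_k(m)\ge1-1/K$.

*Lower bound for $M=1$ and $M=\infty$.* If $M=1$, use family (a). The law of the covariates does not depend on $k$. The average over $k$ of the probability of exceeding $y_n$ is thus at most $1/K+e^{-G}\to0$. Hence $R_{n,1}\to1-1/e$.

If $M=\infty$, use (c) with $\sigma=s(n)$. This level is admissible, also for $\tau=0$, where $\ln\zeta=o(\ln t)$. Then $K^{-1}\sum_k\mathbb E_kV_k(n)\to1$, and (7) gives
$$R_{n,\infty}\ge(1-\varepsilon-o(1))W(\sigma)/e .$$
Since $\sigma=\sigma_\infty+O(\ln t)$, Lemma 1 yields the lower bounds for $M=\infty$. It also yields the one in (ii) for every $M$.

*Lower bound for $2\le M<\infty$ and $\tau>0$.* Put $m_0:=0$, $m_M:=n$, and $m_j:=\lceil t^8e^{\Gamma(s_j)}\rceil$ for $1\le j\le M-1$. For those $n$ with $m_{M-1}\ge n/t$ we have $\sigma_M=\sigma_\infty+O(\ln t)$, and the bound for $M=\infty$ suffices. So assume $m_{M-1}<n/t$, and take $\sigma:=s(m_{M-1})=\sigma_M+O(\ln t)$.

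Consider an $M$-stage design. We may assume that its maximal regret is at most $W(\sigma_M)$. At least one of the events
$$\mathcal E_j:=\{N_{j-1}\le m_{j-1},\ N_j\ge m_j\},\qquad j=1,\dots,M,$$
occurs. The variable $\mathbb 1_{\mathcal E_j}V_k(m_j)$ is determined by the randomisation and the first $m_{j-1}$ responses.

Use family (a) for $j=1$, family (b) at level $s(m_{j-1})$ for $1<j<M$, and family (c) for $j=M$. All three share the same $\mathbb P_0$. By (6), or trivially when $j=1$,
$$K^{-1}\sum_k\mathbb E_kV_k(m_j)\ge\mathbb P_0(\mathcal E_j)-o(1). \tag{8}$$
For $1<j<M$ we have $\varphi(s(m_{j-1}))\le\varphi(s_{j-1})+4\ln t+\ln\zeta$, because $A>2$. With (1), this gives, for every $j<M$,
$$(1-e^{-G})\,m_j/n\ge c\,t^4\zeta^{-1}b(\sigma_M).$$
By (2), the right-hand side is of larger order than $W(\sigma_M)$. The first bound in (7), together with (8), forces $\mathbb P_0(\mathcal E_j)\to0$ for every $j<M$. Therefore $\mathbb P_0(\mathcal E_M)\to1$.

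The second bound in (7) now shows that the maximal regret is at least $(1-\varepsilon-o(1))W(\sigma)/e$. We conclude by Lemma 1, letting $\varepsilon\downarrow0$. ∎

We can now read off the number of stages that is needed.

**Theorem 2** *Let $\mathcal F$ be defined by (S) and (H), and let $M$ be finite. Then*
$$R_{n,M}=O(R_{n,\infty})\quad\text{if and only if}\quad M\ge2\ \text{ and }\ \tau\le1-1/M .$$
*For $0<\tau<1$ and $M\ge3$,*
$$\ln\frac{R_{n,M}}{R_{n,\infty}}=(1+o(1))\frac{|\rho|^M}{\tau}(\ln n)^{1-M(1-\tau)}+o(1). \tag{9}$$
*For $0<\tau<1$ and $M=2$, (9) holds with $O(1)$ as its last term, and $R_{n,2}/R_{n,\infty}\to1+1/A$ if $\tau<1/2$.*

For example, three stages are asymptotically as good as any sequential design if $0<\tau<2/3$. They lose the factor $\exp(3|\rho|^3/2)$ at $\tau=2/3$, and an unbounded factor beyond.

**Proof:** The cases $M=1$, $\tau=0$ and $\tau=1$ follow from Theorem 1, since $\nu_M<\nu$. For $0<\tau<1$, Theorem 1 and Lemma 1(iii) give
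$$\frac{R_{n,M}}{R_{n,\infty}}\sim e^{\varphi(\sigma_\infty)-\varphi(\sigma_M)}\,\frac{(t-\sigma_M)\Psi(a(\sigma_M))}{(t-\sigma_\infty)\Psi(a(\sigma_\infty))},$$
with $\Psi$ and $a(\cdot)$ as in that lemma. The exponent is evaluated in Lemma 1(ii). By the same statement, the last fraction tends to $1$ if $M\ge3$. If $M=2$, it is bounded away from $0$ and $\infty$. If moreover $\tau<1/2$, both values of $a(\cdot)$ tend to $0$, and the fraction tends to $(A+1)/A$. ∎

The first threshold, $\tau=1/2$, also governs the effect of the dimension and the possibility of adaptation.

**Theorem 3** *Let $\mathcal F$ be defined by (S) and (H), and put $v_n:=b(t)\ln(1/b(t))$, which does not depend on $q$ or $\beta$.*

*(i) If $\tau\le1/2$, then $R_{n,\infty}\asymp v_n$. If $0<\tau<1/2$, then $R_{n,\infty}\sim4(2+q/\beta)v_n/e$. If $1/2<\tau<1$, then $\ln(R_{n,\infty}/v_n)\sim(2+q/\beta)\rho^2(\ln n)^{2\tau-1}/\tau$.*

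*(ii) Let $\tau\le1/2$, $\rho_0<0$ and $\beta_0\in(0,1]$. There is a two-stage design, depending only on $n,q,\tau,\bar\tau,\rho_0,\beta_0$, whose maximal regret is $O(R_{n,\infty})$ on every class $\mathcal F$ with $\rho\in[\rho_0,0)$ and $\beta\in[\beta_0,1]$.*

*(iii) Let $\tau>1/2$, and let $\mathcal F'$ be the class $\mathcal F$ with $\rho$ replaced by some $\rho'<\rho$. No sequence of designs attains the order of the sequential minimax regret on both $\mathcal F$ and $\mathcal F'$.*

**Proof:** (i) For $\tau=0$ this is Theorem 1(ii). For $0<\tau<1$, Lemma 1(ii) gives $t-\sigma_\infty\sim A\varphi(t)$, and hence
$$\varphi(t)-\varphi(\sigma_\infty)\sim a(\sigma_\infty)\sim A\rho^2t^{2\tau-1}/\tau .$$
Insert this in Lemma 1(iii) and use $\Psi(0+)=2$.

(ii) Run $\pi_2$ tuned for $\rho_0$, $\beta_0$ and $B=L=1$, but let $\widehat x$ maximise $\widetilde Q$. Its level $s$ has $t-s=O(D_\tau(t))$. Since $\tau\le1/2$, we have $t^{\tau-1}(t-s)=O(1)$.

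Let $b$ refer to the true class. It is at least a constant times the function used for tuning. Also $b(\lambda(s-1))\asymp b(s)\asymp b(t)$ and $s^\tau\ln(t/(s-1))=O(1)$. The first stage thus uses a fraction $O(b(t))$ of the trials. On the good event, the proof of Lemma 2 gives $|\widetilde Q-Q(t;x)|\le Cv_ng(x)$ at every centre.

Let $x^*$ be the centre of a cube containing a maximiser of $Q(t;\cdot)$. Then
$$\ln y_n-Q(t;\widehat x)\le Cv_n\{g(\widehat x)+g(x^*)\}=o(1).$$
Now $Q(t;x)-Q(1;x)\asymp D_{\tau(x)}(t)$, and $Q(1;\cdot)$ oscillates by at most $L$. Hence $D_{\tau(x^*)}(t)\le CD_{\tau(\widehat x)}(t)$.

The derivative of $\ln D_\tau(t)$ in $\tau$ is the mean of a nondecreasing density on $[0,\ln t]$, so it is at least $\frac12\ln t$. Thus $t^{\tau(x^*)-\tau(\widehat x)}\le C$, which means $g(x^*)\le Cg(\widehat x)$. By (4) and (5) the regret is $O(v_n)$, and (i) applies.

(iii) Suppose that a design has maximal regret $R'$ on $\mathcal F'$ of the minimax order. By Theorem 1 and Lemma 1, there is $c_0\in(0,1/2]$ with $R'\le b(\sigma_\infty)e^{-2c_0D_\tau(t)}$ for large $n$. Define the admissible level $s<\sigma_\infty$ by $\Gamma(s)=t-c_0D_\tau(t)$.

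Take family (b) at level $s$, now starting from $Q_0=\theta_0D_\tau$ on $[1,\infty)$. Its gap is $G\asymp b(s)$. Let $F_*\in\mathcal F'$ be the bump on $C_0:=(0,1/2)^q$ of the family $(1+\alpha\delta_0)Q_0$, where $\delta_0\to0$ is chosen so that its gap is $G/2$. Let $F_k\in\mathcal F$ carry both this bump and the bump of family (b) on $C_k$.

Stop the experiment at the first response that exceeds the level $y_n$ of $F_*$. Let $J$ be the number of trials made outside $C_0$ up to then. By (4),
$$\mathbb E_*J\le CnR'/G\le Cne^{-2c_0D_\tau(t)} .$$
For the stopped experiment, (6) holds with $\mathbb E_*J$ in place of $m$, and this bound tends to $0$.

The event that no stop occurs and $J\le n/2$ has probability at least $1/e-o(1)$ under $F_*$. Hence it has probability at least $1/4$ under some $F_k$. On this event the higher level $y_n$ of $F_k$ is not exceeded either, and at least half of the trials fall in $C_0$, where $\gamma\ge G/3$.

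By (4), the regret under $F_k$ is at least $cb(s)$. Finally $\sigma_\infty-s\ge ct^\tau$, so (2) gives
$$b(s)/W(\sigma_\infty)\ge ct^{-2}\exp(ct^{2\tau-1}).$$
This tends to infinity, and does so at a polynomial rate in $n$ if $\tau=1$. Theorem 1 completes the proof. ∎

## Appendix

This appendix contains the three lemmas used above.

**Lemma 1** *(i) For large $n$, system (1) has a unique solution, and $s_1,\dots,s_{M-1},\sigma_\infty$ are admissible.*

*(ii) If $0<\tau<1$, then for finite $M$,*
$$\varphi(\sigma_\infty)-\varphi(\sigma_M)\sim\tau^{-1}|\rho|^Mt^{1-M(1-\tau)} .$$
*Moreover $t-\sigma_2\sim(A+1)\varphi(t)$, and $t-\sigma_M\sim A\varphi(t)$ for $3\le M\le\infty$. If $\tau=1$, then $\varphi(\sigma_M)\sim\nu_Mt$.*

*(iii) Let $s$ be admissible. If $\tau=0$, then $W(s)\asymp t^\rho\ln t$. If $\tau=1$, then $W(s)=e^{\rho s}t^{O(1)}$. If $0<\tau<1$, then*
$$W(s)\sim2b(s)(t-s)\Psi(a(s)),\qquad a(s):=|\rho|t^{\tau-1}(t-s),\qquad\Psi(a):=1+\frac{1-e^{-a}}a+\frac{\kappa a}2,$$
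*and $W(s+O(\ln t))\sim W(s)$.*

*(iv) If $s$ is admissible, then $|p_s(u)|\le(1+o(1))b(u)$ uniformly in $u\in[1,s]$.*

**Proof:** (i) For $\sigma\in[1,\sigma_\infty]$ we have $t-\varphi(\sigma)\ge t/2$. Put $s_0(\sigma):=1$ and
$$s_j(\sigma):=\Gamma^{-1}\big(t-\varphi(\sigma)+\varphi(s_{j-1}(\sigma))\big).$$
These levels increase with $j$, and they are continuous and nonincreasing in $\sigma$. Also $s_{M-1}(1)>1$, and $s_{M-1}(\sigma_\infty)<\sigma_\infty$ by induction. So $s_{M-1}(\cdot)$ has a unique fixed point.

Admissibility follows from $t/2\le\Gamma(s_j)\le(1+A|\rho|)s_j$ and $A\varphi(\sigma_\infty)\le t-s_j\le(A+1)\varphi(t)$. The same inequalities hold for $\sigma_\infty$.

(ii) Put $d_j:=\sigma_\infty-s_j$ and $e_j:=\varphi(\sigma_\infty)-\varphi(s_j)$. System (1) becomes
$$d_j+Ae_j+e_{M-1}=e_{j-1},\qquad e_0=\varphi(\sigma_\infty).$$
Let $0<\tau<1$ and $j\ge1$. Then $s_j\sim t$, so $e_{M-1}\le e_j\sim|\rho|t^{\tau-1}d_j=o(d_j)$. Therefore $d_j\sim e_{j-1}$ and $e_j\sim|\rho|t^{\tau-1}e_{j-1}$. The claims follow from $e_0\sim|\rho|t^\tau/\tau$ and $t-\sigma_M=Ae_0+d_{M-1}$.

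If $\tau=1$, then $e_0\sim\nu t$ and $e_j=\nu(e_{j-1}-e_{M-1})$. Hence $e_{M-1}=\nu^{M-1}e_0/(1+\nu+\dots+\nu^{M-1})$, and $e_0-e_{M-1}\sim\nu_Mt$.

(iii) If $\tau=0$, the integrand of $W$ is of order $t^\rho$. If $\tau=1$, use (2). If $0<\tau<1$, then uniformly on $[s,t]$,
$$\varphi(u)-\varphi(s)\sim|\rho|t^{\tau-1}(u-s)\sim|\rho|s^\tau\ln(u/s).$$
Now integrate. A factor $1+o(1)$ in $a$ changes each term of $\Psi(a)$ by a factor $1+o(1)$, which gives the formula. A shift of $s$ by $O(\ln t)$ changes each of $b(s)$, $t-s$ and $a(s)$ by a factor $1+o(1)$.

(iv) On $[1,s]$ we have $p_s\le b(s)\le b$, which settles the case $\kappa=0$. For $\kappa=\kappa_0$, put $v:=|\rho|s^\tau\ln(s/u)$. It remains to show that
$$\kappa_0v-1\le(1+o(1))e^{\varphi(s)-\varphi(u)} .$$
The left-hand side is the tangent to $e^v$ at $\ln\kappa_0$, so it is at most $e^v$. If $\tau=0$, then $\varphi(s)-\varphi(u)=v$ and we are done.

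If $\tau>0$, then $\varphi(s)-\varphi(u)=V(1-e^{-v/V})$ with $V:=|\rho|s^\tau/\tau$. For $v\le V^{1/3}$ this equals $v-o(1)$. For larger $v$ it is at least $V^{1/3}-1$, while $v\le|\rho|s^\tau\ln s=o(\exp V^{1/3})$. ∎

**Lemma 2** *Assume (S), and let $s$ be admissible. With probability at least $1-8e^{-ct^2}$, the estimator at $x$ satisfies $\widehat\theta t^{\widehat\tau-1}\sim g(x)$ and*
$$|\widetilde Q-Q(t;x)|\le(c_\tau+o(1))\,W(s)g(x)/2,$$
*where $c_\tau=1$ for $\tau<1$ and $c_1=e^{|\rho|}$.*

**Proof:** Write $\ln Z_{i,m}=Q(E_{i,m};x)$, with standard exponential order statistics $E_{i,m}$. Put $\eta:=b(s)/t$, so that $me^{-s}\eta^2\ge t^2$. Apply Chernoff's bounds to the numbers of exponential variables above $u+\eta$ and above $u-\eta$. For $2\le u\le s$ this gives
$$\mathbb P\big(|E_{m-\lfloor me^{-u}\rfloor,m}-u|>\eta\big)\le2e^{-ct^2}.$$
Exclude these events at the four levels used. The number $\lambda$ is bounded away from $0$, and $Q'$ varies by a bounded factor on intervals of bounded length. Hence, for $v\in\{1,\lambda\}$,
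$$S_v=\theta(x)v^{\tau(x)}\{D_{\tau(x)}(s)-D_{\tau(x)}(s-1)\}e^{\xi_v},\qquad|\xi_v|\le b(v(s-1))+O(\eta).$$
In particular $|\xi_1|\le(c_\tau+o(1))b(s)$.

If $\kappa=0$, then $\widehat\tau=\tau(x)$. Otherwise $\tau<1$ and $b(\lambda(s-1))\sim\kappa_0b(s)$. Since $(1+\kappa_0)/\ln\kappa_0=\kappa_0$,
$$|\widehat\tau-\tau(x)|\le\frac{|\xi_1|+|\xi_\lambda|}{\ln(1/\lambda)}\le(1+o(1))\kappa|\rho|s^\tau b(s).$$
By Cauchy's mean value theorem there is $s_*\in[s-1,s]$ such that
$$\ln\frac{\widehat\theta u^{\widehat\tau-1}}{Q'(u;x)}=\xi_1+(\widehat\tau-\tau(x))\ln\frac u{s_*}-r(u;x).$$
When $\tau<1$ we have $s^\tau\ln(s/s_*)\to0$. So, on $[s,t]$, the modulus of this expression is at most $(c_\tau+o(1))\{p_s(u)+b(u)\}$, which tends to $0$ by (2). This proves the first claim.

For the second, integrate $\widehat\theta u^{\widehat\tau-1}-Q'(u;x)$ over $[s,t]$ using (3), and add $\widehat Q(s)-Q(s;x)=O(\eta g(x))$. ∎

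**Lemma 3** *Let $Q_0$ satisfy (S) with type $\tau$, and let $s$ be admissible. Let $\Delta$ vanish up to $s$ and satisfy $0\le\Delta(u)\le Ct^\tau b(s)\{1+\ln(u/s)\}$ for $u>s$. For $\alpha\in[0,1]$, let $Q_\alpha=Q_0$ up to $s$ and $Q_\alpha'=Q_0'e^{\alpha\Delta}$ beyond $s$. Suppose that every $Q_\alpha$ satisfies (S), and let $F_\alpha$ be the corresponding law. Then*
$$|Q_\alpha(u)-Q_{\alpha'}(u)|\le Ct^\tau b(s)|\alpha-\alpha'|u^2,\qquad G\sim\int_s^t\Delta,\qquad\mathrm{KL}(F_0\|F_\alpha)\le Ct^{2\tau}b(s)^2e^{-s}.$$

**Proof:** The first bound follows from $\partial_\alpha Q_\alpha(u)=\int_s^uQ_\alpha'\Delta$ and $Q_\alpha'\le C$. The second follows from (2), (3) and
$$\int_t^{t+G}Q_0'=\int_s^tQ_0'(e^\Delta-1).$$

For the third, let $u>s$ and define $v\in(s,u]$ by $Q_\alpha(v)=Q_0(u)$. At this common value, the logarithm of the ratio of the hazard rates of $F_\alpha$ and $F_0$ is
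$$\chi(u):=\ln\frac{Q_0'(u)}{Q_\alpha'(v)}=(\tau-1)\ln\frac uv+r_0(u)-r_0(v)-\alpha\Delta(v)\le2b(s)\le1,$$
where $r_0$ is the remainder of $Q_0$ in (S). Writing each density as hazard rate times survival function, we obtain
$$\mathrm{KL}(F_0\|F_\alpha)=\int_s^\infty e^{-u}\{e^{\chi(u)}-1-\chi(u)\}\,du\le\int_s^\infty e^{-u}\chi(u)^2\,du .$$
Put $u_1:=(2+2|\rho|)t$. On $[s,u_1]$, $Q_0'$ varies by a bounded factor and $\Delta\le Ct^\tau b(s)$. The identity $\int_v^uQ_0'=\int_s^vQ_0'(e^{\alpha\Delta}-1)$ then gives $\ln(u/v)\le Ct^\tau b(s)$. Hence $|\chi(u)|\le Ct^\tau b(s)$ for $u\le u_1$.

For $u>u_1$ we have $|\chi(u)|\le C\ln u$. This range contributes at most $Cte^{-u_1}\le Ce^{-s}b(s)^2$. ∎
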